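# On the limits of momentum and history information in randomized row-action methods for linear feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a consistent system of $m$ linear inequalities with unit rows and Hoffman constant at most $L$, the randomized projection method halves the distance to the feasible region in $O(mL^2)$ iterations. For linear equations, momentum reduces this count to $O(mL)$. We prove that the gain does not extend to inequalities when single rows are sampled independently and uniformly. For large $m$ and $L\le m^{1/11}$, every constant-parameter method with one nonnegative momentum term and stepsize at most $2-1/\ln m$ needs $mL^2/\operatorname{polylog}(m)$ iterations in the worst case. The main step is a lower bound for methods that add to each projection an adaptive, signed combination of all previous iterates. For a fixed stepsize in $(0,2)$, it holds when $L\le\sqrt m/\operatorname{polylog}(m)$ and the combination has total weight at most $1/(L\sqrt m\operatorname{polylog}(m))$. This class contains the constant-parameter accelerated Kaczmarz method. The bound extends to the randomized multiple row-action method with any block size.

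**Keywords:** linear feasibility; Kaczmarz method; multiple row-action method; momentum; Hoffman constant; lower bound

## 1. Introduction

Consider a consistent system of linear inequalities

$$Ax\le b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$ of unit length. Let $S$ be its feasible region. By a theorem of Hoffman [1], there is a number $L$ such that

$$d(x,S)\le L\,\|(Ax-b)^+\|\qquad\text{for all }x\in\mathbb R^n. \tag{1.2}$$

We call the least such number the Hoffman constant of the system.

The relaxation method [2, 3] solves (1.1) by projecting onto one half-space at a time. Following the randomized Kaczmarz method of Strohmer and Vershynin [4], Leventhal and Lewis [5] drew the indices $i_k$ independently and uniformly and set

$$x^{k+1}=x^k-g^k,\qquad g^k=(a_{i_k}^Tx^k-b_{i_k})^+a_{i_k}. \tag{1.3}$$

They proved that

$$\mathbb E\,d(x^k,S)^2\le\Big(1-\frac1{mL^2}\Big)^kd(x^0,S)^2. \tag{1.4}$$

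Later variants include the sampling Kaczmarz–Motzkin (SKM) method [6] and the randomized multiple row-action (RMR) method of Song, Bao, Xing and Li [7]. The RMR method projects onto a residual-weighted combination of the rows in a random block.

For linear equations, the order $mL^2$ can be improved. Lee and Sidford [8] and Liu and Wright [9] used Nesterov's momentum to obtain the order $mL$; see also [10, 11]. With constant parameters, such a method can be written as

$$x^{k+1}=x^k-\alpha g^k+v^k,\qquad v^{k+1}=\beta v^k-\gamma g^k,\qquad v^0=0. \tag{1.5}$$

Several papers have sought the same gain for inequalities. Morshed, Islam and Noor-E-Alam added Nesterov's scheme to the SKM method, first with varying parameters and an estimate stated through the spectrum of $A^TA$ [12]. Their constant-parameter version is called the *probably accelerated* SKM (PASKM) method [13]. Song et al. [7] combined two consecutive RMR updates with weights $1-\xi$ and $\xi$. They observed that this GRMR method is faster for suitable $\xi<0$, and they left the optimal choice of $\xi$ open. Behind these works lies one question: can history information improve the order $mL^2$ for inequalities?

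The closest negative results do not answer it. The two-parameter stochastic heavy-ball and Nesterov methods already fail to accelerate least squares [14, 15], and the latter can diverge on finite sums [16]. For least squares, however, the third parameter in (1.5) repairs the failure. The deterministic heavy-ball method accelerates quadratic but not general smooth strongly convex problems [17], and there Nesterov's method repairs the failure.

In this paper, we answer the question negatively, up to logarithmic factors, for two classes of methods. Write

$$\Lambda=\ln m,\qquad K_0=\lceil mL^2/\Lambda^{40}\rceil,$$

and let $m$ exceed an absolute constant. The first class is

$$x^{k+1}=x^k-\alpha g^k+\sum_{j<k}c_{kj}(x^k-x^j),\qquad\sum_{j<k}|c_{kj}|\le\nu, \tag{1.6}$$

under the conditions

$$L\ge1,\qquad\frac{L\Lambda^{50}}{\sqrt m}\le\alpha\le2-\frac1\Lambda,\qquad\nu\le\frac{\alpha^2}{\Lambda^{32}L\sqrt m}. \tag{1.7}$$

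The coefficients may have either sign and may be chosen adaptively, with full knowledge of $A$ and $b$. Theorem 1 gives one system on which every such method, with high probability, keeps $90\%$ of its initial error for $K_0$ iterations. The class contains a method with $\nu\le1/m$ that halves the error for all consistent equations in $O(mL)$ iterations.

The second class is (1.5), with no smallness condition on the momentum. Theorem 2 shows that for $1\le L\le m^{1/11}$, no choice of $0<\alpha\le2-1/\Lambda$, $0\le\beta\le1$ and $\gamma\ge0$ improves on $K_0$.

The construction has two parts. A few nearly opposite rows make some coordinates fluctuate at random. A large family of further constraints must all be corrected before the solution can be reached, but the fluctuations cause only a few of them to be violated at any time. History can enlarge a correction that has been made, but it cannot move a coordinate that has never moved. The family is modelled on the maximum function of Nemirovski and Yudin [18]. The idea that inexact gradients can make a smooth problem behave like a nonsmooth one comes from Devolder, Glineur and Nesterov [19]. Here all projections are exact, and the errors are produced by the sampling itself.

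Section 2 collects notation and standard estimates. Section 3 proves the lower bound for (1.6), and Section 4 treats (1.5). Section 5 gives conclusions.

## 2. Preliminaries and notations

We write $[m]=\{1,\dots,m\}$ and $t^+=\max\{t,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $M^\dagger$ the pseudoinverse, and $P_S$ the projection onto $S$. For a standard normal variable $Z$, let $\Psi(t)=\mathbb P(Z>t)$. A Rademacher sum is a linear combination of independent uniform signs. The letter $c$ without subscripts denotes a positive absolute constant. In Section 3 and in the proof of Theorem 2, all estimates assume $m\ge m_0$ for an absolute constant $m_0$.

**Lemma 1** (see [20, 21])**.** *The following statements hold.*

1. *A binomial variable with mean $\mu$ lies in $[\mu/2,2\mu]$ except with probability $2e^{-\mu/8}$.*
2. *If a martingale starts at zero and its increments are bounded in absolute value by constants $s_j$, then its final value exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2\sum_js_j^2))$.*
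3. *Let $Z_1,\dots,Z_D$ be independent, each a product of two Rademacher sums of variance at most one. For $0<t\le1$, their average differs from its mean by more than $t$ with probability at most $2e^{-cDt^2}$.*
4. *For $t\ge1$, we have $e^{-t^2/2}/(6t)\le\Psi(t)\le e^{-t^2/2}$. Also $\Psi(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ as $t\to\infty$. A standard Gaussian vector in $\mathbb R^D$ has norm at most $2\sqrt D$ except with probability $e^{-D/2}$.*

**Lemma 2.** *Let $e^0=0$ and $e^{j+1}=B_je^j+f^j$ for $j<k$, where $\|B_j\|\le1$. Divide the steps into consecutive intervals. Suppose that $\sum\|f^j\|\le F$ on each interval, and that the product of the $B_j$ over each interval except the last has norm at most $1/2$. Then $\|e^k\|\le3F$. The same holds for nonnegative scalars satisfying $e^{j+1}\le B_je^j+f^j$ with $0\le B_j\le1$.*

*Proof.* Unrolling the recursion gives $\|e^k\|\le F+F(1+\frac12+\frac14+\cdots)$. ∎

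## 3. Row-action methods with history and the lower bound

The methods studied in this section are described in Algorithm 1.

---

**Algorithm 1:** Randomized projection with history for $Ax\le b$

1. **Input** $x^0$, a stepsize $\alpha$ and a weight bound $\nu$.
2. **For** $k=0,1,2,\dots$
3. Draw $i_k\in[m]$ uniformly and independently of the past, and compute $g^k$ by (1.3).
4. Choose real numbers $c_{kj}$ with $\sum_{j<k}|c_{kj}|\le\nu$, as any functions of $A,b,i_0,\dots,i_k$.
5. Set $x^{k+1}=x^k-\alpha g^k+\sum_{j<k}c_{kj}(x^k-x^j)$.
6. **End for**

---

We call $-\alpha g^k$ the *projection term* and the sum in Step 5 the *history term*. Condition (1.7) is assumed throughout this section.

### 3.1. The system

Define

$$D=\lceil\Lambda^9\rceil,\qquad N=\Big\lfloor\frac{\sqrt m}L\Big\rfloor,\qquad Q=\Big\lfloor\frac{\alpha NL^2}{4D^3}\Big\rfloor,$$

$$\theta=\frac{\sqrt\alpha}{D^2},\qquad\tilde\alpha=\frac\alpha{1+\theta^2},\qquad R=\Lambda^2\sqrt{\frac{2-\tilde\alpha}{\tilde\alpha}},\qquad Y=\frac R\theta.$$

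We have $\alpha/2\le\tilde\alpha\le\alpha$ and $2-\tilde\alpha\ge1/\Lambda$. Together with (1.7), this gives

$$N\ge\frac{\sqrt m}{2L},\quad\Lambda^{22}\le Q\le m,\quad R\ge\Lambda,\quad\frac\Lambda{D^2}\le\theta R\le\frac{2\Lambda^2}{D^2},\quad D^2\le Y\le\frac{2\Lambda^2D^2}\alpha. \tag{3.1}$$

The unknown is $x=(u,h,y)\in\mathbb R^D\times\mathbb R\times\mathbb R^Q$. Given vectors $w_1,\dots,w_Q\in\mathbb R^D$, the system consists of the inequalities in Table 1, each scaled to have a unit row.

**Table 1.** The inequalities, where $l\in[D]$, $\sigma\in\{-1,1\}$ and $q\in[Q]$.

| Type | Inequalities | Copies of each |
|---|---|---|
| I | $\pm(\sigma u_l+\theta h+R)\le0$ | $N$ |
| II | $\langle w_q,u\rangle+y_q-h\le0$ | $2DN$ |
| III | $y_q\le0$ and $-y_q\le Y$ | $2DN$ |
| IV | $h\le Y$ | enough to reach $m$ rows |

Types I–III use $4DN+6DNQ\le4D\sqrt m+3m/D^2<m$ rows, so the system is well defined.

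**Lemma 3.** *If $\|w_q\|\le1$ for all $q$, then $x^*=(0,-Y,(-Y,\dots,-Y))$ is the only solution, and the Hoffman constant is at most $L$.*

*Proof.* The point $x^*$ is feasible. For any $x$, put $\bar h=h+Y$ and

$$r_q=(\langle w_q,u\rangle+y_q-h)^+,\qquad f_q=(-Y-y_q)^+.$$

Since $D\theta^2\le1$, the rows of type I contribute

$$\frac{2N}{1+\theta^2}\big(\|u\|^2+D\theta^2\bar h^2\big)\ge\frac{\alpha N}{D^3}\big(\|u\|^2+\bar h^2\big)$$

to $\|(Ax-b)^+\|^2$. Types II and III contribute at least $\frac23DN\sum_q(r_q^2+f_q^2)$. Moreover, $-f_q\le y_q+Y\le r_q+|\bar h|+\|u\|$. Therefore

$$\|x-x^*\|^2\le4Q\big(\|u\|^2+\bar h^2\big)+3\sum_q(r_q^2+f_q^2)\le L^2\|(Ax-b)^+\|^2.$$

This proves both assertions. ∎

Set

$$\delta=\Lambda^{-1},\qquad\varepsilon=\Lambda^{-2},\qquad\psi=\Lambda^2/Q,$$

and define $H$ by $\Psi(H)=\psi$. Since $1/m\le\psi\le\Lambda^{-20}$, we have $H^2\le2\Lambda$, and $H\to\infty$ uniformly as $m\to\infty$. The initial vector is

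$$x^0=(0,H,0).$$

We shall show that $h$ never falls much below $H$. At that height, inequalities of type II are rarely violated.

### 3.2. The random events

We attach a *label* to each step. If the drawn row has type II, III or IV, its label is the inequality of which it is a copy.

For each $(l,\sigma)$, designate the inequality of type I whose left side is nonnegative at $x^k$, taking the sign $+$ in case of a tie. A step that draws a copy of this inequality has label $(l,\sigma)$ and is called a *kick*. A step that draws any other row of type I has the label "idle", and its projection term is zero.

Given the past, each label $(l,\sigma)$ has probability $N/m$. Thus the labels are independent and identically distributed, and their law depends neither on the $w_q$ nor on the coefficients $c_{kj}$. A kick has probability

$$p=2DN/m,$$

as does each inequality of type II or III.

Let $\ell=\lceil\Lambda^2/(\alpha p)\rceil$ and $\mu=p\ell$, so that

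$$\Lambda^2\le\alpha\mu\le2\Lambda^2. \tag{3.2}$$

Divide time into *slots* of $\ell$ steps and *epochs* of $4D$ slots. Epoch $t=0,1,\dots$ starts at $k_t=4D\ell t$. We consider $J=\lfloor Q/(D\Lambda^4)\rfloor$ epochs and write $K=k_J$. Substitution gives

$$K_0\le\frac{mL^2}{5\Lambda^2D^4}\le K\le mL^2\le m^2. \tag{3.3}$$

The projection term of a kick $(l,\sigma)$ acts by

$$u_l\mapsto(1-\tilde\alpha)u_l-\tilde\alpha\sigma R-\tilde\alpha\sigma\theta h,\qquad h\mapsto h-\tilde\alpha\theta(\sigma u_l+\theta h+R). \tag{3.4}$$

We compare $u^k$ with $\Lambda^2\omega^k$, where $\omega^k\in\mathbb R^D$ depends only on the labels. It starts at zero and changes only at kicks, according to

$$\omega_l\mapsto(1-\tilde\alpha)\omega_l-\sigma\sqrt{\tilde\alpha(2-\tilde\alpha)}. \tag{3.5}$$

Note that $\tilde\alpha R=\Lambda^2\sqrt{\tilde\alpha(2-\tilde\alpha)}$. Finally, let

$$X_q^k=\Lambda^2\langle w_q,\omega^k\rangle.$$

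**Lemma 4.** *There are vectors $w_q$ with $\|w_q\|\le2\Lambda^{-2}$ such that, with probability at least $1-1/m$ over the labels, the following hold up to time $K$.*

- **(E1)** *Each slot contains between $\mu/2$ and $2\mu$ kicks, and at least $\mu/2$ draws of every inequality of type II or III. Each epoch contains at least $2\mu$ kicks on every coordinate $l$.*
- **(E2)** *$|\omega_l^k|\le\Lambda$ and $|X_q^k|\le\Lambda$ for all $k,l,q$.*
- **(E3)** *In each epoch, the sum of $\sigma\omega_l^k$ over its kicks has absolute value at most $D\mu/\Lambda^2$. Here $k$ is the time of the kick and $(l,\sigma)$ is its label.*
- **(E4)** *For each $1\le t<J$, some $q$ satisfies $X_q^k\le H-5\delta$ for all $k\le k_{t-1}$ and $X_q^k\ge H-\delta$ throughout the first slot of epoch $t$.*
- **(E5)** *At most $Q/10$ indices $q$ satisfy $\max_{k\le K}X_q^k>H-5\delta$.*

*Proof.* Take $w_q=G_q/(\Lambda^2\sqrt D)$, where the $G_q$ are independent standard Gaussian vectors, independent of the labels. Call an event *negligible* if its probability is $O(e^{-c\Lambda^2})$. By (3.3), each union below has polynomially many members in $m$, so a union of negligible events remains negligible.

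*Step 1: the labels.* The counts in (E1) are binomial with mean $\mu$ or $4\mu$, and $\mu\ge\Lambda^2/2$. Hence (E1) fails with negligible probability. Since $\min\{\tilde\alpha,2-\tilde\alpha\}\ge\alpha/(2\Lambda)$, we also have

$$|1-\tilde\alpha|^{2\mu}\le e^{-\Lambda}=1/m. \tag{3.6}$$

Condition on the labels with the signs $\sigma$ erased, and assume (E1). The coordinate processes of $\omega$ are then independent. After $j$ kicks on coordinate $l$, the value $\omega_l$ is a Rademacher sum with variance $1-(1-\tilde\alpha)^{2j}$. If coordinate $l$ receives $j$ kicks between times $k\le k'$, then

$$\mathbb E\,\omega_l^k\omega_l^{k'}=(1-\tilde\alpha)^j\,\mathbb E(\omega_l^k)^2,\qquad\mathbb E(\omega_l^{k'}-\omega_l^k)^2\le2\big(1-(1-\tilde\alpha)^j\big)\le2\alpha j.$$

By Lemma 1(2), outside a negligible event, all these values and differences are at most $\Lambda$ times their standard deviations. Thus $|\omega_l^k|\le\Lambda$. For $k,k'$ in the same slot, including its endpoints, we obtain

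$$\|\omega^{k'}-\omega^k\|^2\le4\alpha\mu\Lambda^2\le8\Lambda^4. \tag{3.7}$$

Put $\rho(k,k')=\langle\omega^k,\omega^{k'}\rangle/D$. Apply Lemma 1(3) with deviation $\varepsilon/2$ and use (3.6). Outside a negligible event, for all $k$ and all $t\ge1$,

$$\rho(k,k)\le1+\varepsilon,\qquad\rho(k_t,k_t)\ge1-\varepsilon,\qquad\rho(k,k_t)\le\varepsilon\ \text{ if }k\le k_{t-1}. \tag{3.8}$$

For (E3), replace $\omega_l^k$ by zero whenever $|\omega_l^k|>\Lambda$. The sum then becomes a martingale with at most $8D\mu$ increments, each bounded by $\Lambda$. It exceeds the stated bound with probability at most $2\exp(-D\mu/(16\Lambda^6))$, which is negligible.

*Step 2: the Gaussian vectors.* Now condition on all the labels, assuming the conclusions of Step 1. The sequences $(X_q^k)_k$, $q\in[Q]$, are independent centered Gaussian processes with covariance $\rho$. By (3.7), an increment within a slot has variance at most $8\Lambda^{-5}$. Outside a negligible event, we therefore have $\|w_q\|\le2\Lambda^{-2}$, $|X_q^k|\le\Lambda$, and

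$$|X_q^{k'}-X_q^k|\le\delta\qquad\text{whenever }k,k'\text{ lie in one slot}. \tag{3.9}$$

Since $H\delta\to0$ and $H^2\varepsilon\to0$, Lemma 1(4) and (3.8) give

$$\mathbb P(X_q^k>H-6\delta)\le2\psi,\qquad\mathbb P(X_q^{k_t}\ge H)\ge\psi/2\quad(t\ge1).$$

If $k\le k_{t-1}$, the sum $X_q^k+X_q^{k_t}$ has variance at most $2+4\varepsilon$. Hence

$$\mathbb P\big(X_q^k>H-6\delta,\ X_q^{k_t}\ge H\big)\le\exp\Big(-\frac{(2H-6\delta)^2}{4+8\varepsilon}\Big)\le2e^{-H^2}\le144\Lambda\psi^2.$$

There are $T=4DJ$ slots, and $T\psi\le4/\Lambda^2$. Fix $t$, and consider the event that $X_q^{k_t}\ge H$ while $X_q^k\le H-6\delta$ at every slot start $k\le k_{t-1}$. Its probability is at least

$$\psi/2-144\Lambda T\psi^2\ge\psi/4.$$

The probability that it occurs for no $q$ is at most $e^{-Q\psi/4}=e^{-\Lambda^2/4}$. Together with (3.9), this gives (E4).

A given process $X_q$ exceeds $H-6\delta$ at some slot start with probability at most $2T\psi\le8/\Lambda^2$. By Lemma 1(2), more than $Q/10$ processes do so with probability at most $2e^{-cQ}$. Together with (3.9), this gives (E5).

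The total failure probability, including failure of the bound on $\|w_q\|$, is below $1/m$. By Fubini's theorem, some fixed choice of the $w_q$ has the stated property. ∎

Fix these vectors from now on. They depend only on $m$, $L$ and $\alpha$.

### 3.3. The trajectory

The remaining argument is deterministic.

**Lemma 5.** *If (E1)–(E4) hold, then the iterates of Algorithm 1 satisfy, for all $k\le K$ and $q\in[Q]$,*

$$\|u^k-\Lambda^2\omega^k\|\le1,\qquad H-4\delta\le h^k\le2\Lambda,\qquad-Y-\varepsilon\le y_q^k\le\varepsilon. \tag{3.10}$$

*Moreover,*

$$X_q^j\le H-5\delta\ \text{ for all }j<k\quad\Longrightarrow\quad y_q^k=0. \tag{3.11}$$

*Proof.* Both statements hold for $k=0$. Assume that they hold at all times before $k$. Below, we consider only steps $j<k$, so the last epoch may be incomplete. No row of type IV is violated at these steps, and

$$|\langle w_q,u^j\rangle-X_q^j|\le2\Lambda^{-2}\le\delta. \tag{3.12}$$

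*Step 1: the size of the individual terms.* By (E2), (3.1) and (3.10), every coordinate has stayed in an interval of length at most $2Y$. An epoch has $4D\ell\le8\Lambda^2L\sqrt m/\alpha$ steps. In each coordinate, the absolute values of the history terms in one epoch therefore sum to at most

$$2Y\nu\cdot4D\ell\le32\Lambda^{-28}D^2\le1/D. \tag{3.13}$$

By (3.4), the projection term of a kick changes $h$ by at most $\alpha\theta(2\Lambda^3+R)\le4\alpha\Lambda^3/D^2$. An epoch has at most $8D\mu$ kicks, so these changes have total absolute value at most $64\Lambda^5/D$.

A complete epoch has at least $2D\mu$ kicks. By (E3) and (3.10), the sum over its kicks satisfies

$$\sum(\sigma u_l+\theta h+R)\ge2D\mu(R-1)-D\mu\ge D\mu R.$$

Their net effect is thus to lower $h$ by at least $\tilde\alpha\theta D\mu R\ge1/D$.

Call the changes of $h$ caused by kicks and history terms its *drift*. We have proved the following statement.

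> **(D)** In each epoch, the drift has total variation at most $\varepsilon$. Over a complete epoch, its sum is nonpositive.

All other changes of $h$ come from rows of type II. Suppose that such a row is drawn with residual $r=\langle w_q,u\rangle+y_q-h>0$. Its projection term adds $\iota$ to $h$, subtracts $\iota$ from $y_q$, and subtracts $\iota w_q$ from $u$, where

$$\frac{\alpha r}3\le\iota=\frac{\alpha r}{2+\|w_q\|^2}\le r. \tag{3.14}$$

We call $\iota$ a *lift*.

*Step 2: coordinates that never move.* Suppose that $X_q^j\le H-5\delta$ for all $j<k$. By induction, $y_q^j=0$ for all these $j$. By (3.10) and (3.12), the residual of the $q$-th inequality of type II is at most $(H-5\delta)+\delta-(H-4\delta)=0$. The two inequalities of type III also hold, and the history term vanishes in this coordinate. Thus $y_q^k=0$, which proves (3.11).

*Step 3: the upper bound on $h$.* Initially $h=H\le\Lambda$. Immediately after a lift, (3.14) gives

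$$h+\iota\le\langle w_q,u\rangle+y_q\le\Lambda+\delta+\varepsilon.$$

The time since the last lift, or since the start if there was none, consists of complete epochs and at most two partial ones. By (D),

$$h^k\le\Lambda+\delta+3\varepsilon\le2\Lambda.$$

Since $h^j\ge0$ for $j<k$, it also follows that the lifts in any one epoch sum to at most $2\Lambda+\varepsilon$.

*Step 4: the bound on $u$.* Let $e^j=u^j-\Lambda^2\omega^j$. By (3.4) and (3.5), we have $e^{j+1}=B_je^j+f^j$. Here $B_j$ multiplies the kicked coordinate by $1-\tilde\alpha$, and it is the identity if there is no kick. By (E1) and (3.6), the product over a complete epoch has norm at most $1/2$.

The terms $f^j$ come from kicks, history terms and lifts. In one epoch, their norms sum to at most

$$8D\mu\cdot2\alpha\theta\Lambda+\frac{\sqrt D}D+\frac2{\Lambda^2}(2\Lambda+\varepsilon)\le\frac13.$$

Lemma 2 yields $\|e^k\|\le1$.

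*Step 5: the bounds on $y_q$.* No projection term increases $y_q^+$. Indeed, a lift lowers $y_q$, and a nonzero projection term for $-y_q\le Y$ leaves $y_q\le-Y+\varepsilon$. A draw of $y_q\le0$ multiplies $y_q^+$ by $(1-\alpha)^+$. By (E1) and (3.2), the product of these factors over a complete epoch is at most $1/2$. Lemma 2 and (3.13) give $(y_q^k)^+\le3/D\le\varepsilon$.

The same argument applies to $(-Y-y_q)^+$. A lift leaves $y_q\ge h-\langle w_q,u\rangle\ge-2\Lambda>-Y$, and a nonzero projection term for $y_q\le0$ leaves $y_q\ge-\varepsilon$. Hence $y_q^k\ge-Y-\varepsilon$.

*Step 6: the lower bound on $h$.* We claim that

$$h^{k_t}\ge H-3\delta-\varepsilon\qquad\text{whenever }k_t\le k. \tag{3.15}$$

For $t=0,1$, this follows from (D). Let $t\ge1$ and $k_{t+1}\le k$, and suppose that the claim holds at $k_{t-1}$. Take the index $q$ given by (E4) for epoch $t$. By (3.11), $y_q^{k_{t-1}}=0$. Let $I$ be the sum of the lifts produced by this $q$ during epochs $t-1$ and $t$.

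If $I\ge2\varepsilon$, then (D) gives $h^{k_{t+1}}\ge h^{k_{t-1}}$, and the claim follows.

Suppose that $I<2\varepsilon$. A nonzero projection term for $y_q\le0$ leaves $y_q\ge-\varepsilon$, and the only other decreases of $y_q$ come from its lifts and from history terms. Throughout the two epochs, we therefore have

$$y_q\ge-\varepsilon-I-2/D\ge-4\varepsilon.$$

Assume that $h\le H-3\delta$ throughout the first slot of epoch $t$. By (E4) and (3.12), every draw of the $q$-th inequality of type II in that slot has residual at least

$$(H-2\delta)-4\varepsilon-(H-3\delta)\ge\delta/2.$$

There are at least $\mu/2$ such draws. By (3.14), $I\ge\alpha\mu\delta/12\ge\Lambda/12$, a contradiction. Thus $h>H-3\delta$ at some time in epoch $t$, and (D) gives (3.15) at $k_{t+1}$.

Finally, (3.15) and (D) imply $h^k\ge H-3\delta-2\varepsilon\ge H-4\delta$. This completes the induction. ∎

We can now prove the main result.

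**Theorem 1.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, and let $L,\alpha,\nu$ satisfy (1.7). Then there are a system (1.1) with $m$ unit rows, a unique solution and Hoffman constant at most $L$, and a vector $x^0\notin S$, such that every rule for choosing the coefficients in Algorithm 1 satisfies*

$$\mathbb P\Big(d(x^k,S)\ge0.9\,d(x^0,S)\ \text{ for all }k\le\big\lceil mL^2/(\ln m)^{40}\big\rceil\Big)\ge1-\frac1m.$$

*Proof.* Take the system of Lemma 3 with the vectors of Lemma 4. With probability at least $1-1/m$, the events (E1)–(E5) hold. By (E5) and (3.11), at least $0.9Q$ coordinates $y_q$ then remain zero up to time $K\ge K_0$. Hence

$$d(x^k,S)^2\ge0.9\,QY^2.$$

On the other hand, $d(x^0,S)^2=QY^2+(H+Y)^2\le(Q+4)Y^2$. The ratio of these quantities is at least $0.81$. ∎

The bound also applies to multiple row actions. The RMR method [7] draws a block $U$ of a fixed partition with probability proportional to $\|A_{U,:}\|_F^2$. It uses the correction

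$$g^k=\frac{\eta_k^T(Ax^k-b)^+}{\|A^T\eta_k\|^2}A^T\eta_k,\qquad\eta_k=\sum_{i\in U}(a_i^Tx^k-b_i)^+e_i, \tag{3.16}$$

where $e_i$ is the $i$-th coordinate vector and $g^k=0$ if $\eta_k=0$.

**Corollary 1.** *Under the assumptions of Theorem 1, for every $\tau\ge1$ there is a consistent system with $m$ blocks of $\tau$ orthonormal rows and Hoffman constant at most $L$ on which the same probability bound holds for (1.6) with the correction (3.16).*

*Proof.* Introduce $\tau-1$ new variables $x'_j$, initially zero. Form one block from each row of the system in Theorem 1 together with the inequalities $x'_j\le0$. The Hoffman constant remains at most $L$, and the blocks are drawn uniformly. The new variables never move, so (3.16) coincides with the correction in (1.3). ∎

**Remark 1.** For such blocks, Theorem 1 of [7] gives the mean-square contraction factor $1-(2\alpha-\alpha^2)/(mL^2)$ without any history term. Thus, up to logarithmic factors, the RMR method with $\alpha=1$ is already optimal in the worst case within the class (1.6)–(1.7).

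## 4. Momentum methods with constant parameters

We now turn to (1.5). It contains the heavy-ball method, for which $\gamma=\alpha\beta$. It also contains the single-row GRMR method started from rest,

$$z^k=x^k-\alpha_0g^k,\qquad x^{k+1}=(1-\xi)z^k+\xi z^{k-1},\qquad z^{-1}=x^0,\qquad-1\le\xi\le0.$$

To see this, take $\beta=-\xi$, $\alpha=\alpha_0(1+\beta)$, $\gamma=\alpha_0\beta^2$ and $v^k=\beta(x^k-z^{k-1})$. Three-sequence Nesterov schemes, such as PASKM with sample size one, are brought to the form (1.5) by the substitution used in Proposition 1 below.

**Lemma 6.** *If $0\le\gamma/\alpha\le\beta\le1$, then (1.5) is an instance of Algorithm 1 with $\nu=\gamma/\alpha$.*

*Proof.* Define $\bar x^0=x^0$ and $\bar x^{k+1}=\bar x^k+(\nu+1-\beta)(x^k-\bar x^k)$. Each $\bar x^k$ is a convex combination of $x^0,\dots,x^k$. If $v^k=\nu(x^k-\bar x^k)$, then

$$x^{k+1}-\bar x^{k+1}=\beta(x^k-\bar x^k)-\alpha g^k.$$

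Hence $v^k=\nu(x^k-\bar x^k)$ for all $k$, by induction. ∎

### 4.1. Linear equations

The next result is known in essence [8–10]. We include the standard argument to exhibit an accelerated method that belongs to the class of Theorem 1.

**Proposition 1.** *Suppose that (1.1) consists of $m/2$ consistent equations, each written as two opposite inequalities, and has Hoffman constant at most $L$, where $L\ge1$. Let*

$$\lambda=\frac1{mL},\qquad\alpha=\frac{1+\lambda L}{1+\lambda},\qquad\beta=\frac{1-\lambda}{1+\lambda},\qquad\gamma=\frac{\lambda\beta(L-1)}{1+\lambda}.$$

*Then (1.5) satisfies $\mathbb E\,d(x^k,S)^2\le4\big(1-\frac1{mL}\big)^kd(x^0,S)^2$.*

*Proof.* Translate so that $P_S(x^0)=0$. Starting from $z^0=s^0=x^0$, consider

$$x^k=\frac{z^k+\lambda s^k}{1+\lambda},\qquad z^{k+1}=x^k-g^k,\qquad s^{k+1}=(1-\lambda)s^k+\lambda x^k-Lg^k.$$

The substitution $v^k=\lambda\beta(s^k-x^k)$ turns this scheme into (1.5).

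Let $M=A^TA/2$ and $\|s\|_*^2=s^TM^\dagger s$. All three sequences lie in the range of $M$, where $\|s\|_*^2\le L^2\|s\|^2$ and $\|s\|^2\le m\|s\|_*^2$. Given the past,

$$\mathbb Eg^k=Mx^k/m,\qquad\mathbb E\|g^k\|_*^2\le\mathbb E\|g^k\|^2,\qquad\mathbb E\|z^{k+1}\|^2=\|x^k\|^2-\mathbb E\|g^k\|^2.$$

The middle inequality uses $a_i^TM^\dagger a_i\le1$. Put $V_k=\|z^k\|^2+L^{-2}\|s^k\|_*^2$. Convexity and the identity $\lambda s^k=(1+\lambda)x^k-z^k$ give

$$\begin{aligned}\mathbb E[V_{k+1}\mid\text{past}]&\le(1-\lambda)L^{-2}\|s^k\|_*^2+(1+\lambda)\|x^k\|^2-2\lambda\langle x^k,(1-\lambda)s^k+\lambda x^k\rangle\\&=(1-\lambda)\big(V_k-\|x^k-z^k\|^2\big).\end{aligned}$$

The result follows from $V_0\le2\|x^0\|^2$ and $\|x^k\|^2\le2V_k$. ∎

**Remark 2.** These parameters satisfy $1\le\alpha\le1+1/m$ and $\gamma/\alpha\le1/m$. By Lemma 6, Theorem 1 applies whenever $m\ge m_0$ and $L\le\sqrt m/\Lambda^{50}$. The same method therefore needs $O(mL)$ iterations on equations and at least $mL^2/\Lambda^{40}$ iterations on some inequalities.

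### 4.2. Linear inequalities

We first show that large momentum is unstable even for a single equation.

**Lemma 7.** *Let $m\ge4$, $0<\alpha\le2$, $0\le\beta\le1$ and $\gamma>6(1-\beta+\alpha/m)$. Then there are a consistent system with $m$ unit rows and Hoffman constant at most one, and an initial vector, for which $\mathbb E\,d(x^k,S)^2$ is unbounded under (1.5).*

*Proof.* Take the rows $x_1\le0$ and $-x_1\le0$, together with $m-2$ copies of $x_2\le0$, and start at $(1,0)$. Write $x,v$ for the first coordinates. One step is

$$x'=(1-\alpha\chi)x+v,\qquad v'=\beta v-\gamma\chi x,$$

where, given the past, $\chi$ is a Bernoulli variable with mean $1/m$.

Let $\zeta=1-\beta$ and $s=\zeta+\alpha/m$, and define

$$W=v^2+2\zeta xv+Cx^2,\qquad C=\frac{\gamma/m+\zeta(\zeta+\beta\alpha/m)}{1-\alpha/m}.$$

Direct expansion gives

$$\mathbb E[W'\mid x,v]-W=(C-\zeta^2)v^2+\frac{\gamma^2-2\zeta\gamma(1-\alpha)-C\alpha(2-\alpha)}m\,x^2.$$

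We have $\zeta^2\le C\le2(\gamma/m+\zeta s)$. Since $\gamma>6s$, the numerator is at least $\gamma^2-4\gamma s-8s^2\ge\gamma^2/9$. Thus $\mathbb EW$ starts at $C>0$ and increases at each step by at least $\gamma^2\mathbb Ex^2/(9m)$.

Suppose that $\mathbb Ex^2$ is bounded. Since $v=x'-(1-\alpha\chi)x$, both $\mathbb Ev^2$ and $\mathbb EW$ are then bounded. It follows that $\mathbb Ex^2$ is summable over time. Hence $\mathbb Ex^2$, $\mathbb Ev^2$ and $\mathbb EW$ tend to zero, which contradicts $\mathbb EW\ge C$. ∎

**Theorem 2.** *Let $m\ge m_0$ and $1\le L\le m^{1/11}$. Choose any parameters*

$$0<\alpha\le2-1/\ln m,\qquad0\le\beta\le1,\qquad\gamma\ge0,$$

*possibly depending on $m$ and $L$. Then there are a consistent system with $m$ unit rows and Hoffman constant at most $L$, a vector $x^0\notin S$, and an index $k\ge mL^2/(\ln m)^{40}$ such that (1.5) satisfies*

$$\mathbb E\,d(x^k,S)^2\ge\tfrac14d(x^0,S)^2.$$

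*Proof.* By Lemma 7, we may assume that $\gamma\le6(1-\beta+\alpha/m)$.

*Case 1: $1-\beta<\alpha/m$ and $\alpha>L^{-2}$.* Then $\gamma/\alpha\le12/m\le\beta$, so Lemma 6 applies with $\nu\le12/m$. Since $L\le m^{1/11}$, we have $L^3\Lambda^{50}\le\sqrt m$ and $12L^5\Lambda^{32}\le\sqrt m$. These inequalities imply (1.7), and Theorem 1 gives the conclusion with $k=K_0$.

*Case 2: all remaining parameters.* Unrolling (1.5) gives

$$x^k=x^0-\sum_{j<k}t_{k-j}g^j,\qquad t_i=\alpha+\gamma\sum_{r=0}^{i-2}\beta^r.$$

If $1-\beta\ge\alpha/m$, then $t_i\le\alpha+\gamma/(1-\beta)\le14$. Otherwise $\alpha\le L^{-2}$ and $\gamma\le12\alpha/m$, so again $t_i\le14$ for $i\le mL^2$.

Let $\phi=1/(2L^2)$. Take the four rows

$$\pm\big(\sigma\sqrt{1-\phi}\,x_1+\sqrt\phi\,x_2\big)\le0,\qquad\sigma\in\{-1,1\},$$

and $m-4$ copies of $x_3\le0$. The Hoffman constant is at most $L$. Start at $(0,1,0)$, so that $d(x^0,S)=1$.

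The conditional mean of $g_2^j$ is $x_2^j/(mL^2)$. Therefore

$$\mathbb Ex_2^k=1-\frac1{mL^2}\sum_{j<k}t_{k-j}\,\mathbb Ex_2^j.$$

By induction, $1/2\le\mathbb Ex_2^k\le1$ for all $k\le mL^2/28$. This range contains $K_0$, and Jensen's inequality gives $\mathbb E\,d(x^{K_0},S)^2\ge1/4$. ∎

**Remark 3.** By (1.4), the choice $\alpha=1$, $\gamma=0$ brings the mean squared distance below one quarter of its initial value for all $k\ge2mL^2$. In the range of Theorem 2, optimizing all three parameters therefore gains at most a polylogarithmic factor in the worst case.

**Remark 4.** The obstruction lies in the form of the methods. The function $\|(Ax-b)^+\|^2/(2m)$ is an average of $1$-smooth convex functions, and it has quadratic growth by (1.2). The variance-reduced method of Lan, Li and Zhou [22] consequently reduces its expected value by a constant factor with $O(mL)$ row evaluations. That method periodically computes the full residual, which (1.5) and (1.6) do not use as a search direction.

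## 5. Conclusions

Under independent uniform row sampling, momentum behaves differently for equations and inequalities. For equations, it reduces the iteration count from order $mL^2$ to order $mL$. For inequalities, the order $mL^2$ cannot be improved beyond logarithmic factors, either by the adaptive history terms of Theorem 1 or by the constant-parameter methods of Theorem 2.

The results are asymptotic worst-case statements. The logarithmic exponents and the constant $m_0$ have not been optimized, and the theorems are consistent with the constant-factor gains observed in [7, 13]. They do not cover variable stepsizes, greedy sampling, sampling without replacement, or history terms of large weight outside (1.5). It remains open whether any predetermined linear combination of past projection steps can attain the order $mL^{2-c}$ for some $c>0$.

## References

1. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Stand.*, **49** (1952), 263–265.
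2. S. Agmon, The relaxation method for linear inequalities, *Can. J. Math.*, **6** (1954), 382–392.
3. T. S. Motzkin, I. J. Schoenberg, The relaxation method for linear inequalities, *Can. J. Math.*, **6** (1954), 393–404.
4. T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.*, **15** (2009), 262–278.
5. D. Leventhal, A. S. Lewis, Randomized methods for linear constraints: Convergence rates and conditioning, *Math. Oper. Res.*, **35** (2010), 641–654.
6. J. A. De Loera, J. Haddock, D. Needell, A sampling Kaczmarz–Motzkin algorithm for linear feasibility, *SIAM J. Sci. Comput.*, **39** (2017), S66–S87.
7. H. Song, W. Bao, L. Xing, W. Li, On randomized multiple row-action methods for linear feasibility problems, *Netw. Heterog. Media*, **19** (2024), 1448–1469.
8. Y. T. Lee, A. Sidford, Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems, *FOCS*, 2013. arXiv:1305.1922.
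9. J. Liu, S. J. Wright, An accelerated randomized Kaczmarz algorithm, *Math. Comp.*, **85** (2016), 153–178.
10. S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, B. Recht, Breaking locality accelerates block Gauss–Seidel, *ICML*, 2017. arXiv:1701.03863.
11. P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, A. Sidford, Accelerating stochastic gradient descent for least squares regression, *COLT*, 2018. arXiv:1704.08227.
12. M. S. Morshed, M. S. Islam, M. Noor-E-Alam, Accelerated sampling Kaczmarz Motzkin algorithm for the linear feasibility problem, *J. Global Optim.*, **77** (2020), 361–382.
13. M. S. Morshed, M. S. Islam, M. Noor-E-Alam, Sampling Kaczmarz–Motzkin method for linear feasibility problems: Generalization and acceleration, *Math. Program.*, **194** (2022), 719–779.
14. R. Kidambi, P. Netrapalli, P. Jain, S. M. Kakade, On the insufficiency of existing momentum schemes for stochastic optimization, *ICLR*, 2018.
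15. C. Liu, M. Belkin, Accelerating SGD with momentum for over-parameterized learning, *ICLR*, 2020. arXiv:1810.13395.
16. M. Assran, M. Rabbat, On the convergence of Nesterov's accelerated gradient method in stochastic settings, *ICML*, 2020. arXiv:2002.12414.
17. B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, 2023. arXiv:2307.11291.
18. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
19. O. Devolder, F. Glineur, Y. Nesterov, First-order methods of smooth convex optimization with inexact oracle, *Math. Program.*, **146** (2014), 37–75.
20. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
21. K. Azuma, Weighted sums of certain dependent random variables, *Tôhoku Math. J.*, **19** (1967), 357–367.
22. G. Lan, Z. Li, Y. Zhou, A unified variance-reduced accelerated gradient method for convex optimization, *NeurIPS*, 2019.
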